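\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\Beginproof}{{\em Proof.}  }
\newcommand{\Endproof}{\hfill$\Box$}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Quantum Construction of the Exact C5.0 Decision Tree in Square-Root Time for Every Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the complexity of constructing the exact C5.0 decision tree from a random training set with $N$ rows and $d$ attributes. The quantum algorithm of Khadiev, Mannapov and Safina has running time $O(h\sqrt d\log d\cdot N\log N)$ for height $h$, and linear dependence on $N$ is unavoidable in the worst case. We consider two classes, any fixed height, and a Poisson number of independent rows from an arbitrary unknown distribution. Firstly, we prove that with high probability the tree does not change at all when an inverse polylogarithmic fraction of the rows is redrawn. Secondly, we give a quantum algorithm with running time $\sqrt{Nd}\cdot\mathrm{polylog}(Nd)$ that returns the same attributes, thresholds and labels as the classical algorithm. The bound also holds for Poisson bagging on every data set. Finally, we show that it is optimal up to the polylogarithmic factor, that classical algorithms need $\Omega(Nd)$ queries, and that with three classes quantum algorithms need $N^{2/3-o(1)}$ queries.
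\end{abstract}

\section{Introduction}
\emph{Quantum computing} \cite{nc2010} gives quadratic speed-ups for searching and counting \cite{g96,dh96,bhmt2002}, and much work tries to carry them over to machine learning \cite{aw2017}. Training is usually slow because there are many examples. So the most valuable speed-up is one in the size of the training set that leaves the resulting model unchanged.

Greedy decision trees, constructed by CART \cite{cart} or C4.5/C5.0 \cite{c45}, are used on their own and inside bagging and random forests \cite{b96,b01}. Let $N$ be the number of training rows, $d$ the number of attributes and $h$ the height of the tree. Khadiev, Mannapov and Safina \cite{kms19} construct the C5.0 tree in $O(h\sqrt d\log d\cdot N\log N)$ quantum running time. Their speed-up concerns only $d$. Other quantum tree models were proposed in \cite{lb14,hbn22}. Kumar et al.\ \cite{desq} single out the dependence on $N$ as the main problem. They obtain retraining time polylogarithmic in $N$ for a different tree, whose splits come from clustering; see also \cite{qcforest}. As far as we know, no algorithm sublinear in $N$ was known for the C5.0 tree itself. In the worst case none exists, because even the majority label of a leaf requires $\Omega(N)$ quantum queries \cite{bbcmw01}.

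We show that this barrier disappears when the training set is a random sample. A count whose expectation is $k$ fluctuates by about $\sqrt k$ from sample to sample. Quantum counting determines it up to a small fraction of $\sqrt k$ with about $\sqrt N$ queries, whatever $k$ is. The difficulty is to prove that this precision determines the \emph{exact} tree. We assume nothing about the distribution. Attributes may be arbitrarily dependent, a class may be rare, and any number of tests may be tied or nearly tied in expectation. The sample size is Poisson, and there are two classes.

Firstly, we prove a theorem about the classical algorithm (Theorem \ref{th:stable}). If a fraction $(\log(Nd)/\delta)^{-c^h}$ of the rows is redrawn, where $c$ is an absolute constant, then with probability $1-\delta$ every attribute, threshold and label of the tree stays the same. Secondly, we give a quantum algorithm that returns the exact tree with probability $1-\delta$ in running time
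\[
\sqrt{Nd}\cdot(\log(Nd)/\delta)^{c^h}
\]
(Theorem \ref{th:main}). For fixed $h$ and $\delta$ this is the square root of the input size, up to a polylogarithmic factor. The results cover the gain ratio, the information gain and the Gini gain. A Poisson bootstrap sample \cite{or01} is itself a random sample, so for bagged trees the bound holds on every data set. Thirdly, we prove that $\Omega(\sqrt{Nd})$ quantum and $\Omega(Nd)$ classical queries are necessary (Theorem \ref{th:lower}), and that the square-root bound is false for three classes (Theorem \ref{th:three}).

The closest stability result that we know is by Caponnetto and Rakhlin \cite{cr06}. It says that near-minimizers of the empirical risk over a Donsker class are asymptotically close to each other. We need equality, explicit rates and nonlinear criteria. Our isolation lemma is related in spirit to the winner gap of Beier and V{\"o}cking \cite{bv06} and to Kane's sensitivity bound for intersections of halfspaces \cite{k14}. Its proof borrows the exponential mechanism \cite{mt07} from differential privacy. The algorithm uses the multidimensional amplitude estimation of van Apeldoorn \cite{va21}, and random pivots as in the quantum search for a king in a tournament \cite{mps23}.

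Section \ref{sec:prelims} describes the model. Section \ref{sec:criteria} defines the tree and examines the splitting criteria. Stability is proved in Section \ref{sec:stable}. The quantum algorithm is given in Section \ref{sec:quantum} and the lower bounds in Section \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelims}
A training set consists of rows $(X^i,y_i)$ for $i\in\{1,\dots,N\}$, where $X^i=(x^i_1,\dots,x^i_d)\in\mathbb R^d$ and $y_i\in\{0,1\}$. A \emph{Poisson sample of mean size $n$} from a distribution $\mathcal D$ consists of $N\sim\Poi(n)$ independent rows drawn from $\mathcal D$. Throughout, $n\ge2$, $h\ge1$, $0<\delta\le1/2$, and $\log$ is binary.

We use the query model. A query, possibly in superposition, returns one entry $x^i_j$ or $y_i$. As in \cite{kms19}, the running time is the number of queries. An algorithm knows $n$ and $N$, but not $\mathcal D$.

A \emph{Poisson process} with intensity $\nu$ is a random multiset $T$ whose counts $T(A)\sim\Poi(\nu(A))$ are independent for disjoint sets $A$. The sample is a Poisson process $S$ with intensity $\mu=n\mathcal D$. Let $T^0,T^1,T^2$ be independent Poisson processes with intensities $(1-\tau)\nu,\tau\nu,\tau\nu$. We call $T'=T^0+T^2$ a \emph{$\tau$-resampling} of $T=T^0+T^1$. Equivalently, each point of $T$ is deleted with probability $\tau$, and new points are added with intensity $\tau\nu$. We use two properties.
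\begin{itemize}
\item[(R1)] For an event $\mathcal E$ we have $\Pr[T,T'\in\mathcal E]=\E\big[\Pr[T\in\mathcal E\mid T^0]^2\big]$. By Jensen's inequality, this does not increase with $\tau$ and is at least $\Pr[T\in\mathcal E]^2$.
\item[(R2)] If we keep $T^0$ and apply a $\tau'$-resampling to $T^1$, we obtain a $\tau\tau'$-resampling $T''$ of $T$. The triples $(T,T^0,T^2)$ and $(T'',T^0,T^2)$ have the same law. By \emph{freezing} we mean conditioning on $T^0$ and $T^2$. This fixes everything computed from $T'$, and $T^1$ remains a Poisson process.
\end{itemize}

Let $Y$ be a sum, with signs $\pm1$, of independent Poisson and Bernoulli variables of total variance at most $v$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr[|Y-\E Y|\ge x]\le2\exp\big(-x^2/(2v+x)\big).
\end{equation}
The law $\Poi(v)$ is unimodal with point probabilities at most $v^{-1/2}$. Hence a shift by an integer $k$ changes it by at most $|k|/\sqrt v$ in total variation. The total variation distance between $\Poi(u)$ and $\Poi(v)$ is at most $|\sqrt u-\sqrt v|$, and between $\mathrm{Bin}(k,\tau)$ and $\Poi(k\tau)$ it is at most $\tau$ \cite{bh84}.

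\section{The Tree and the Criteria of C4.5 and C5.0}\label{sec:criteria}
\subsection{Definition of the Tree}
A \emph{test} is a condition $x_j\le\vartheta$. Subset tests on a discrete attribute with a bounded number of values can be treated as extra $0/1$ attributes. Multiway tests and pruning are not considered.

The \emph{table} of a test at a node is $(a,b,a',b')$. Here $a$ and $b$ count the rows of the node of class $1$ and class $0$ that pass the test, and $a',b'$ count those that fail. Put
\[
\ell=a+b,\quad \ell'=a'+b',\quad z=\ell+\ell',\quad p=\frac a\ell,\quad q=\frac{a'}{\ell'},\quad \bar p=\frac{a+a'}z .
\]
Let $\kl(u,v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$. Up to a common factor that depends only on the node, the information gain and the potential information are
\[
G=\ell\,\kl(p,\bar p)+\ell'\,\kl(q,\bar p),\qquad P=\ell\ln(z/\ell)+\ell'\ln(z/\ell').
\]
The \emph{criterion} $g$ is the gain ratio $G/P$, as in \cite{kms19}, or the information gain $G$, or the Gini gain $(p-q)^2\ell\ell'/z$. We put $g=0$ if $\ell\ell'=0$.

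We order the tests by attribute and then by threshold. Before all of them we place the \emph{trivial test}, which no row passes. One test is \emph{preferred} to another if it has a larger $g$, or the same $g$ and an earlier position. A node of depth less than $h$ chooses the most preferred test. If that test is not trivial, then its threshold is the attribute value of some row, and the node is split. All other nodes are leaves. A leaf is labeled with its majority class, or with $0$ in case of a tie. We denote the resulting tree by $F(S)$.

\subsection{Properties of the Criteria}
Let $\psi=\mathrm{sign}(p-q)\sqrt g$, with $\psi=0$ when $g=0$. Exchanging the two sides of a test changes the sign of $\psi$. The operators $\partial_1=\partial_a-\partial_{a'}$ and $\partial_0=\partial_b-\partial_{b'}$ move rows between the sides and keep the class totals fixed.

We call a smooth positive function $f$ on tables with positive real entries \emph{regular} if $|\ln f(x)-\ln f(x')|=O(\max_i|\ln(x_i/x'_i)|)$.

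\begin{lemma}\label{lm:regular}
On positive tables, $\psi$ is smooth, and $\alpha=\partial_1\psi$ and $\beta=-\partial_0\psi$ are regular. For fixed class totals $n_1,n_0>0$, the function $\psi$ is strictly increasing in $a$ and strictly decreasing in $b$ on the whole rectangle $[0,n_1]\times[0,n_0]$.
\end{lemma}
\Beginproof
Regularity is preserved by positive linear combinations, products, quotients, square roots, and integrals of uniformly regular families. So $\ell,\ell',z,p,q,\bar p$ are regular, and so are $1-p$, $1-q$ and $1-\bar p$. With $y_x=(1-x)v+xu$ we have
\[
\kl(u,v)=(u-v)^2\int_0^1\frac{(1-x)\,dx}{y_x(1-y_x)},\qquad \ln\frac z{\ell'}=\int_0^1\frac{\ell\,dx}{\ell'+x\ell}.
\]
Also $p-\bar p=(p-q)\ell'/z$ and $\bar p-q=(p-q)\ell/z$. Therefore $\ln(z/\ell)$, $\ln(z/\ell')$ and $P$ are regular. Moreover, $g$ and the divergence $\kl$ between any two of $p,q,\bar p$ are $(p-q)^2$ times regular functions. Thus $\psi$ is $p-q$ times a regular function. As $g=\psi^2$, it suffices to show that $\partial_1g$ and $-\partial_0g$ also have this form.

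For the Gini gain they equal $(p-q)(2-p-q)$ and $(p-q)(p+q)$. For the gain ratio they equal $\alpha_1/P$ and $\beta_1/P$, where
\[
\alpha_1=\ln\frac pq-g\ln\frac{\ell'}\ell,\qquad \beta_1=\ln\frac{1-q}{1-p}+g\ln\frac{\ell'}\ell .
\]
We use $G=gP$, the identities $\ell\,\kl(p,q)=G+z\,\kl(\bar p,q)$ and $P=\ell\ln(\ell'/\ell)+z\ln(z/\ell')$, and their mirror images. They give
\begin{align*}
X&:=\alpha_1a-\beta_1b=z\,\kl(\bar p,q)+gz\ln(z/\ell'),\\
Y&:=\beta_1b'-\alpha_1a'=z\,\kl(\bar p,p)+gz\ln(z/\ell).
\end{align*}
So $X$ and $Y$ are $(p-q)^2$ times regular functions. Since $ab'-a'b=\ell\ell'(p-q)$,
\[
\alpha_1=\frac{Xb'+Yb}{\ell\ell'(p-q)},\qquad\beta_1=\frac{Xa'+Ya}{\ell\ell'(p-q)}
\]
have the required form. For the information gain, omit the factor $1/P$ and the terms with $g$ in $\alpha_1,\beta_1$. Then $X=\ell\,\kl(p,q)$ and $Y=\ell'\,\kl(q,p)$, and the same argument applies.

Finally, $\psi$ is continuous on the closed rectangle. For the gain ratio near $\ell=0$ this holds because $G=O(\ell)$ and $P\ge\ell\ln(z/\ell)$, and $\ell'=0$ is symmetric. So $\psi$ is monotone along each edge. It is also analytic inside the edge and not constant on it, hence strictly monotone.
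\Endproof

\begin{lemma}\label{lm:pair}
Suppose that two tables are affine functions of at most four independent Poisson counts, and $\tau\le1/2$. A $\tau$-resampling of the counts changes the outcome of comparing the two values of $\psi$ with probability $O(\sqrt\tau)$. The same holds for comparing two affine functions of the counts.
\end{lemma}
\Beginproof
We resample the counts one at a time. Fix all counts but one, and regard the remaining one as a real variable. The function $\psi$ is definable in the real field with exponentiation, which is o-minimal \cite{w96}. In an o-minimal structure, the sets in a definable family of subsets of the line have a uniformly bounded number of components \cite{vdd98}. So the outcome changes at $O(1)$ points, with an absolute constant.

Let the count be $Y_0+Y_1$ before and $Y_0+Y_2$ after resampling, with mean $v>0$. A given half-integer lies between these two values with probability at most
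$\E|Y_1-Y_2|\cdot\max_k\Pr[Y_0=k]\le\sqrt{2\tau v}/\sqrt{(1-\tau)v}\le2\sqrt\tau$.
\Endproof

\subsection{Reduction to Finite Domains}
In Theorems \ref{th:stable} and \ref{th:main} it suffices to obtain failure probability $O(\delta)$, because rescaling $\delta$ only changes the constant $c$.

For each attribute, cut the line at quantiles into $O(n^2d/\delta)$ parts. Each part is a single point or an interval of probability at most $\delta/(n^2d)$. The rows of $S$ and of its resampling together form a Poisson sample of mean size at most $2n$. So with probability at least $1-2\delta$ no part contains two different values of its attribute. The tree and our algorithm use attribute values only through comparisons within one attribute. Hence we may replace each value by the index of its part. From now on there are $O(n^2d^2/\delta)$ tests.

Put $\Lambda=c_04^h\log(nd)/\delta$ for a large absolute constant $c_0$. A set is \emph{simple} if membership in it is determined by the class and by the outcomes of at most $h+2$ tests. There are $e^{O(\Lambda)}$ simple sets. Apply (\ref{eq:bern}) with $x=\Lambda\max\{\sqrt{\mu(A)},\Lambda\}$. Except with probability $e^{-\Omega(\Lambda^2)}$, we obtain
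\begin{equation}\label{eq:simple}
\big|\sqrt{S(A)}-\sqrt{\mu(A)}\big|\le\Lambda\quad\text{for every simple set }A.
\end{equation}

\section{Stability of the Classical C4.5/C5.0 Algorithms}\label{sec:stable}
In this section $L$ is larger than a suitable absolute constant, and $m=L^{200}$. We do not optimize exponents. A probability is \emph{negligible} if it is $e^{-\Omega(L^2)}$. A union of $e^{O(L)}$ negligible events is negligible.

\subsection{Isolation of the Best Candidate}
Let $T$ be a Poisson process on a finite set $\Omega$ with $\nu(\Omega)\le e^L$. Let $\Gamma$ be a nonempty list of at most $e^L$ subsets of $\Omega$, possibly with repetitions. Each member $B$ has a real score $f_B(T)$. For $B,C\in\Gamma$ and a signed measure $U$ put
\[
\gamma_{BC}(T)=f_B(T)-f_C(T),\quad w_{BC}=\sqrt{\nu(B\triangle C)+m},\quad U_{BC}=U(B)-U(C).
\]
We omit the subscripts of $\gamma$ and $w$ when they are clear. Let $\mathcal A$ consist of the sets $B\setminus C$ with $B,C\in\Gamma\cup\{\emptyset,\Omega\}$, and let
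\[
\|U\|=\max_{A\in\mathcal A}|U(A)|\big/\sqrt{\nu(A)+m}.
\]
The scores are \emph{almost linear} if the following holds for all $B,C\in\Gamma$ and all multisets $T,T'$ with $\|T-\nu\|,\|T'-\nu\|\le2L$, where $U=T'-T$:
\begin{equation}\label{eq:lin}
|\gamma_{BC}(T')-\gamma_{BC}(T)-U_{BC}|\le L^{-6}\,\|U\|\,\big(w_{BC}+|\gamma_{BC}(T)|\big).
\end{equation}
Since $|U_{BC}|\le2\|U\|w_{BC}$, this implies
\begin{equation}\label{eq:lip}
|\gamma_{BC}(T')-\gamma_{BC}(T)|\le3\|U\|\,\big(w_{BC}+|\gamma_{BC}(T)|\big).
\end{equation}

\begin{lemma}\label{lm:iso}
Let the scores be almost linear, and let $T'$ be an $L^{-152}$-resampling of $T$. With probability $1-O(L^{-62})$, every maximizer $C$ of the score for $T$ and every maximizer $C'$ for $T'$ satisfy $\nu(C\triangle C')\le L^{350}$.
\end{lemma}
The list $\Gamma$ is too long for a union bound over near ties. Instead we push $T$ in favor of a nearly best member. The push separates this member from all distant ones, and it hardly changes the law of $T$.

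\medskip\noindent\Beginproof
Put $t=L^{-2}$, $\rho=L^{-3}$, $r=\lceil L^2\rceil$, $s=L^{-71}$ and $\eta=s\rho/4$. We say that $T$ is \emph{isolated} if some $B\in\Gamma$ satisfies
\begin{equation}\label{eq:iso}
\gamma_{BC}(T)\ge\eta w_{BC}-\sqrt m\qquad\text{for all }C\in\Gamma.
\end{equation}
Steps 1--4 show that $T$ is isolated with probability $1-O(L^{-62})$.

The \emph{scales} are the $O(L)$ numbers $v=m,2m,4m,\dots$ not exceeding $e^L$. Relative to $B$, a member $C$ has scale $v$ if $v\le\nu(B\triangle C)<2v$. In that case $\sqrt v\le w_{BC}\le\sqrt{3v}$. We call $B$ \emph{nearly best} if $\gamma_{BC}(T)\ge-t\sqrt m$ for all $C$. We call $C$ a \emph{rival} of $B$ if $\gamma_{BC}(T)\le tw_{BC}$.

For a sequence $C_1,\dots,C_r$ write $D_k=B\triangle C_k$ and $O_k=D_k\cap(D_1\cup\dots\cup D_{k-1})$. The sequence is \emph{spread} if its members have a common scale $v$ and $\nu(O_k)\le\rho v$ for all $k$. We call $T$ \emph{typical} if $\|T-\nu\|\le L$ and $T(O)\le2\nu(O)+L^4$ for each of the $e^{O(L^3)}$ possible sets $O=O_k$. By (\ref{eq:bern}), $T$ is typical except with negligible probability.

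\smallskip\noindent\emph{Step 1: rivals are not spread.}
Let $\mathcal E_B$ be the event that $T$ is typical, $B$ is nearly best, and $B$ has a spread sequence of $r$ rivals. We show that it is negligible. Fix $T\in\mathcal E_B$ and such a sequence, of scale $v$. Let $\hat T$ be an $L^{-3}$-resampling of $T$, and let $U=\hat T-T$. Given $T$, the mean of $U$ is $L^{-3}(\nu-T)$. So $\E U_{BC_k}=O(L^{-2}\sqrt v)$, and by (\ref{eq:bern}) we have $\|U\|\le1$ except with negligible probability.

Split $U_{BC_k}$ into the contributions of $O_k$ and of $D_k\setminus O_k$. The first has variance at most $L^{-3}(\nu(O_k)+T(O_k))\le4L^{-6}v$. Except with negligible probability it is within $L^{-2}\sqrt v$ of its mean. The sets $D_k\setminus O_k$ are disjoint, so their contributions are independent. Each has variance at least $L^{-3}v/2$, which is large. By the Berry--Esseen theorem, each is at least one standard deviation below its mean with probability at least $0.1$. Since $0.9^r$ is negligible, except with negligible probability some $k$ has
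$U_{BC_k}\le-L^{-3/2}\sqrt{v/2}+O(L^{-2}\sqrt v)$.
As $|\gamma_{BC_k}(T)|\le tw_{BC_k}$, inequality (\ref{eq:lin}) gives
\[
\gamma_{BC_k}(\hat T)\le-\tfrac12L^{-3/2}\sqrt v<-t\sqrt m .
\]
Then $\hat T\notin\mathcal E_B$. By (R1), $\Pr[\mathcal E_B]^2$ is at most $\Pr[\mathcal E_B]$ times a negligible number, as required.

\smallskip\noindent\emph{Step 2: a random plan.}
Given $T$, choose $B$ with probability proportional to $\exp(L^4f_B(T)/\sqrt m)$. For each scale $v$ start with $V_v=\emptyset$. A member $C$ of scale $v$ is \emph{covered} if $\nu((B\triangle C)\cap V_v)>\rho v$. Repeat the following $r$ times, or until all members of scale $v$ are covered. Choose an uncovered $C$ of scale $v$ with probability proportional to
\[
\exp\big(-L^4\min\{\gamma_{BC}(T)/w_{BC},\,1\}\big),
\]
and add $B\triangle C$ to $V_v$. The \emph{plan} $\omega$ is the list of all $O(L^3)$ choices, and $\pi(\omega\mid T)$ is its probability. The set of possible plans does not depend on $T$ and has size $e^{O(L^4)}$.

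We call $(T,\omega)$ \emph{good} if $T$ is typical, $B$ is nearly best, and every $C$ with $\nu(B\triangle C)\ge m$ and $\gamma_{BC}(T)\le tw_{BC}/2$ is covered at the end. This fails with negligible probability. Indeed, each $B$ that is not nearly best is chosen with probability at most $e^{-L^2}$. While some $C$ as above is uncovered, each non-rival of its scale is chosen with probability at most $e^{-L^2/2}$. So if $C$ stays uncovered, then, up to a negligible event, we have chosen a spread sequence of $r$ rivals. By Step 1 this is negligible.

\smallskip\noindent\emph{Step 3: the push.}
For a fixed plan $\omega$ put $u=s\sum_vv^{-1/2}\mathbf 1_{V_v}$. Then $0\le u\le4s/\sqrt m$. Since $\nu(V_v)\le2rv$, the norm of $u$ in $L^2(\nu)$ is $O(sL^2)$. We obtain $T^\omega$ from $T$ by adding points with intensity $u\nu$ inside $B$ and deleting each point $x\notin B$ with probability $u(x)$.

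Let $U=T^\omega-T$. For $A\in\mathcal A$, the value $U(A)$ is a difference of two independent Poisson variables whose means add up to $\int_Au\,d\nu=O(sL^2)\sqrt{\nu(A)}$. We call the push \emph{accurate} if every such $U(A)$ is within $sL^{-4}\sqrt{\nu(A)+m}$ of its mean. By (\ref{eq:bern}) this fails with probability $e^{-\Omega(s\sqrt mL^{-10})}=e^{-\Omega(L^{19})}$.

Suppose that $(T,\omega)$ is good and the push is accurate. Then $\|U\|=O(sL^2)$. Each $C$ falls into one of three cases.
\begin{itemize}
\item[(a)] If $\gamma(T)>tw/2$, then $\gamma(T^\omega)\ge tw/4$ by (\ref{eq:lip}).
\item[(b)] If $\gamma(T)\le tw/2$ and $\nu(B\triangle C)<m$, then $\gamma$ changes by $O(sL^2\sqrt m)$, again by (\ref{eq:lip}).
\item[(c)] Otherwise $C$ is covered at its scale $v$. The mean of $U_{BC}$ is $\int_{B\triangle C}u\,d\nu\ge s\rho\sqrt v$, so $U_{BC}\ge s\rho w/2$. The error in (\ref{eq:lin}) is $O(sL^{-4}w)$. Hence $\gamma(T^\omega)\ge\gamma(T)+\eta w$.
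\end{itemize}
As $\gamma(T)\ge-t\sqrt m$, inequality (\ref{eq:iso}) holds for $T^\omega$ in all cases. So $T^\omega$ is isolated.

The plan also keeps its probability. The probability of choosing $B$ is the inverse of $\sum_C\exp(-L^4\gamma_{BC}/\sqrt m)$, and this sum is at least $1$. After the push, terms of type (a) are at most $e^{-L^2/4}$, terms of type (b) change by a factor $1+O(sL^6)$, and terms of type (c) decrease. By (\ref{eq:lip}), each number $\min\{\gamma/w,1\}$ changes by $O(sL^2)$. So the probability of each later choice changes by a factor $1+O(sL^6)$. Altogether,
\begin{equation}\label{eq:plan}
\pi(\omega\mid T)\le\big(1+O(sL^9)\big)\,\pi(\omega\mid T^\omega),\qquad\text{where }sL^9=L^{-62}.
\end{equation}

\smallskip\noindent\emph{Step 4: change of measure.}
For fixed $\omega$, the process $T^\omega$ is Poisson with intensity $(1+\tilde u)\nu$, where $\tilde u=u$ on $B$ and $\tilde u=-u$ elsewhere. Let $Z$ be the density of its law with respect to the law of $T$. For $k=1/(sL^2)=L^{69}$ we have $ku\le1$, so
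\[
\E Z^k=\exp\int\big((1+\tilde u)^k-1-k\tilde u\big)d\nu\le\exp\Big(k^2\int u^2d\nu\Big)=O(1).
\]
Hence $\E[Z;\,Z>1+L^{-62}]\le(1+L^{-62})^{1-k}\,\E Z^k=e^{-\Omega(L^7)}$. Therefore every function $\phi$ with values in $[0,1]$ satisfies
\[
\E\phi(T^\omega)\le(1+L^{-62})\,\E\phi(T)+e^{-\Omega(L^7)}.
\]
Take $\phi_\omega(T)=\pi(\omega\mid T)\mathbf 1[T\text{ is isolated}]$. The additive errors here and in Step 3 stay negligible when summed over all $e^{O(L^4)}$ plans. Thus, up to negligible terms, Step 2 and (\ref{eq:plan}) give
\begin{align*}
1&\le\sum_\omega\E\big[\pi(\omega\mid T)\mathbf 1[(T,\omega)\text{ is good}]\big]\le\big(1+O(L^{-62})\big)\sum_\omega\E\phi_\omega(T^\omega)\\
&\le\big(1+O(L^{-62})\big)\Pr[T\text{ is isolated}].
\end{align*}

\smallskip\noindent\emph{Step 5: resampling.}
By (\ref{eq:bern}), $\|T'-T\|\le L^{-75}$ except with negligible probability. Let $T$ be typical and let $B$ satisfy (\ref{eq:iso}). If $C$ is a maximizer for $T$ or for $T'$, then $\gamma_{BC}(T)\le0$ or $\gamma_{BC}(T')\le0$. In both cases (\ref{eq:lip}) gives $\gamma_{BC}(T)\le4L^{-75}w_{BC}\le\eta w_{BC}/2$. By (\ref{eq:iso}), $w_{BC}\le2\sqrt m/\eta=8L^{174}$. The lemma follows from the triangle inequality for $\nu(\cdot\triangle\cdot)$.
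\Endproof

\subsection{Stability of One Node}
We now fix a node and its $n_0$ rows of class $0$. Let $\Omega$ be the set of possible class-$1$ rows of the node. The actual class-$1$ rows are $S=S^0+T$, where $S^0$ is a fixed multiset and $T$ is a Poisson process with intensity $\nu$.

Each test gives two \emph{candidates}, its passing side and its failing side. We list them in the order of the tests, so the first two candidates are $\emptyset$ and $\Omega$. A candidate is described by a set $B\subseteq\Omega$ and by the number $b_B$ of class-$0$ rows on that side. The \emph{winner} is the first candidate that maximizes $\psi(S(B),b_B,S(\Omega\setminus B),n_0-b_B)$. It is a side of the most preferred test.

\begin{lemma}\label{lm:node}
There is an absolute constant $c_1$ with the following property. Suppose that $n_0$, $\nu(\Omega)$, $S^0(\Omega)$ and the number of candidates are at most $e^L$. Suppose that $S^0(B\triangle C)\le L(\nu(B\triangle C)+1)$ for all candidates $B,C$. Then an $L^{-c_1}$-resampling of $T$ changes the winner with probability at most $1/L$.
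\end{lemma}
\Beginproof
If $n_0=0$, the winner is always the first candidate, so let $n_0>0$. We confine the winner to a short list and then apply Lemma \ref{lm:pair}.

\smallskip\noindent\emph{Step 1: groups with almost linear scores.}
A candidate is \emph{central} if $\nu(B)\ge m$ and $\nu(\Omega\setminus B)\ge m$. Its \emph{mean table} is the expectation of its table. Let $\theta=L^{-14}$. We put two central candidates in one group if their mean tables have the same zero entries and the same value of $\lfloor\log_{1+\theta}(\cdot)\rfloor$ in each other entry. There are $O(L^{60})$ groups.

If a group has $b_B=0$ or $b_B=n_0$, we use the score $f_B=S(B)$. It satisfies (\ref{eq:lin}), and by Lemma \ref{lm:regular} it has the same maximizers in the group as $\psi$.

In any other group, let $(\bar a,b,\bar a',b')$ be the mean table of one member, and put $a_0=\min\{\bar a,\bar a'\}\ge m$. We use the score $\psi/\alpha(\bar a,b,\bar a',b')$. Let $T,T',U$ be as in (\ref{eq:lin}). All tables of the group, for $T$ and for $T'$, agree with $(\bar a,b,\bar a',b')$ entrywise up to factors $1+O(\theta)$. Integrating along the segment between the tables of $C$ and $B$, we get
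\[
\gamma_{BC}(T)=\bar\alpha\,\Delta a-\bar\beta\,\Delta b,\qquad\Delta a=S(B)-S(C),\quad\Delta b=b_B-b_C .
\]
Here $\bar\alpha,\bar\beta>0$ are the normalized averages of $\alpha,\beta$ on the segment. By regularity, $\bar\alpha=1+O(\theta)$.

Passing to $T'$ adds $U_{BC}$ to $\Delta a$. It changes the entries of every point of the segment by factors $1+O(\|U\|/\sqrt{a_0})$, and by regularity the same holds for $\bar\alpha$ and $\bar\beta$. Also $\bar\beta|\Delta b|\le\bar\alpha|\Delta a|+|\gamma(T)|$. So the left side of (\ref{eq:lin}) is
\[
O\Big(\theta\|U\|w+\frac{\|U\|}{\sqrt{a_0}}\big(|\Delta a|+|\gamma(T)|\big)\Big).
\]
The first entries of the two tables differ by $|\Delta a|$, and so do the third entries. Hence $|\Delta a|=O(\theta a_0)$. Moreover, $|\Delta a|\le S(B\triangle C)=O(Lw^2)$. The geometric mean of these bounds gives $|\Delta a|/\sqrt{a_0}=O(\sqrt{\theta L}\,w)=O(L^{-6.5}w)$. Thus (\ref{eq:lin}) holds.

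Take an $L^{-152}$-resampling $T^0+T^2$ of $T=T^0+T^1$. The \emph{references} are $\emptyset$, $\Omega$, and one maximizer from each group for $T^0+T^2$. Put $m_1=L^{350}$. By Lemma \ref{lm:iso}, with probability $1-O(L^{-2})$ the winner $B$ for $T$ has $\nu(B\triangle E)\le m_1$ for some reference $E$. For a winner that is not central this holds with $E=\emptyset$ or $E=\Omega$. We freeze, so the references are fixed and $T^1$ is random.

\smallskip\noindent\emph{Step 2: a short list.}
Rank the candidates by $b_B$ and then by position. For a reference $E$ and an integer $k$ with $|k|\le L^{352}$, let $W_{E,k}$ be the first candidate in this ranking such that
\[
\nu(B\triangle E)\le m_1\quad\text{and}\quad S(B)-S(E)=k.
\]
If there is none, $W_{E,k}$ is a dummy value that is ranked last. Except with negligible probability, $T(B\triangle E)\le2m_1$ whenever $\nu(B\triangle E)\le m_1$, and then $|S(B)-S(E)|\le L^{352}$. If $S(\Omega)>0$, then $\psi$ strictly decreases in $b$, so a winner close to $E$ equals $W_{E,k}$ for its own $k$. If $S(\Omega)=0$, the winner is $W_{\emptyset,0}$. Hence with probability $1-O(L^{-2})$ the winner is among the $L^{O(1)}$ values $W_{E,k}$.

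Apply a $\tau_2$-resampling to $T^1$. The old and the new sample are exchangeable. So the probability that $W_{E,k}$ changes is twice the probability that its old value $B$ is ranked before its new value. In that case $B$ no longer satisfies $S(B)-S(E)=k$, so a point of $B\triangle E$ was added or deleted. Given the old sample, this has probability at most $3\tau_2m_1$, apart from the negligible event above. For a suitable $\tau_2=L^{-O(1)}$, no $W_{E,k}$ changes with probability $1-O(L^{-2})$. We freeze again. The new values form a fixed list of $L^{O(1)}$ candidates, which contains the winner with overall probability $1-O(L^{-2})$.

\smallskip\noindent\emph{Step 3: comparisons inside the list.}
Apply a $\tau_3$-resampling to the part that is still random. By (R2), the old and the new winner both belong to the list with probability $1-O(L^{-2})$. The comparison of two candidates $B,C$ depends on the four independent counts in $B\cap C$, $B\setminus C$, $C\setminus B$ and $\Omega\setminus(B\cup C)$. By Lemma \ref{lm:pair}, some comparison inside the list changes with probability at most $L^{O(1)}\sqrt{\tau_3}$. This is $O(L^{-2})$ for a suitable $\tau_3=L^{-O(1)}$. By (R2), the last operation is an $L^{-152}\tau_2\tau_3$-resampling of $T$.
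\Endproof

\subsection{Stability of the Whole Tree}
\begin{theorem}\label{th:stable}
There is an absolute constant $c$ with the following property. Let $S$ be a Poisson sample of mean size $n$ from any distribution on $\mathbb R^d\times\{0,1\}$. Let $S'$ be a $\tau$-resampling of $S$ with $\tau\le(\log(nd)/\delta)^{-c^h}$. Then $\Pr[F(S)\ne F(S')]\le\delta$.
\end{theorem}
\Beginproof
Let $F_i$ be the list of tests chosen at the nodes of depth less than $i$. We define rates $\tau_i$ and let $\varepsilon_i$ be the probability that a $\tau_i$-resampling changes $F_i$. We start with $\tau_0=1$ and $\varepsilon_0=0$.

Given $\tau_i$, take a $\tau_i$-resampling $S^0+S^2$ of $S=S^0+S^1$ and freeze. This fixes $F^*=F_i(S^0+S^2)$ and its at most $2^i$ nodes of depth $i$. Put $\nu=\tau_i\mu$ and $L=2\Lambda^2/\tau_i$. By (\ref{eq:simple}), except with probability $e^{-\Omega(\Lambda^2)}$, every simple set satisfies
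\[
S^0(A)\le S(A)\le2\mu(A)+2\Lambda^2\le L(\nu(A)+1).
\]
So, except with this probability, $S^0$ and the class-$0$ rows satisfy the hypotheses of Lemma \ref{lm:node} at each of these nodes.

Apply an $L^{-c_1}$-resampling first to the class-$1$ part of $S^1$ and then to its class-$0$ part. The criteria are symmetric in the classes, and the intermediate sample has the same law as $S$. So Lemma \ref{lm:node} applies to both steps. The test chosen at one of the fixed nodes changes with probability $O(2^i/\Lambda)$. For both the old and the new sample, $F_i$ differs from $F^*$ with overall probability $\varepsilon_i$. Hence $\tau_{i+1}=\tau_iL^{-c_1}$ gives
\[
\varepsilon_{i+1}\le2\varepsilon_i+O(2^i/\Lambda).
\]
Therefore $\varepsilon_h=O(4^h/\Lambda)=O(\delta)$.

We freeze once more to fix the leaves, and resample the remaining part at rate $\Lambda^{-2}$. By Lemma \ref{lm:pair}, some label changes with probability $O(2^h/\Lambda)$. So a $\tau_h\Lambda^{-2}$-resampling changes $F$ with probability $O(\delta)$. Since $1/\tau_{i+1}\le(2\Lambda^2/\tau_i)^{c_1+1}$, this rate is at least $(\log(nd)/\delta)^{-c^h}$ for a suitable $c$. Smaller rates are covered by (R1).
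\Endproof

\section{Quantum C5.0 in Square-Root Time}\label{sec:quantum}
Let $\tau=(\log(nd)/\delta)^{-c^h}$, where $c$ is large enough for Theorem \ref{th:stable} and for $\tau\le\Lambda^{-4}$. The algorithm stops at once if $N>2n+2\Lambda^2$, which does not happen under (\ref{eq:simple}). The notation $\tilde O$ hides powers of $\log(nd/\tau)$. In particular, $h=\tilde O(1)$.

We use three known subroutines. Their errors can be made smaller than any fixed power of $\tau/(nd)$ at a cost hidden in $\tilde O$. We say that a statement holds \emph{reliably} if it fails only with such a probability.
\begin{itemize}
\item[(Q1)] Suppose that a procedure succeeds with probability at least $\lambda$. Using $\tilde O(\lambda^{-1/2})$ calls, we can sample its output, or prepare its final state, conditioned on success \cite{bhmt2002,ylc14}.
\item[(Q2)] For $0<\xi\le1$, the size $k$ of a set of rows can be estimated within $\xi\sqrt k$ using $\tilde O(\sqrt N/\xi)$ membership tests \cite{bhmt2002}.
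\item[(Q3)] Suppose that a circuit prepares a state in which one register has distribution $(p_1,\dots,p_J)$, where $J\le N$. All $p_i$ can be estimated within $\xi$ using $\tilde O(1/\xi)$ calls to the circuit and its inverse \cite{va21}.
\end{itemize}

\subsection{Counting for All Thresholds at Once}
An integer $\tilde k\ge0$ is a \emph{fine estimate} of $k$ if $|\tilde k-k|\le\tau\sqrt k$. For $k<\tau^{-2}$ a fine estimate is exact.

\begin{lemma}\label{lm:sketch}
Let $A$ be a set of rows whose membership test costs $O(h)$ queries, and let $j$ be an attribute. With $\tilde O(\sqrt N/\tau)$ queries we can reliably compute a step function with $\tilde O(\sqrt N/\tau)$ steps that gives a fine estimate of $|\{i\in A:x^i_j\le\vartheta\}|$ for every $\vartheta$. The same holds for $x^i_j>\vartheta$.
\end{lemma}
\Beginproof
Order $A$ by $x_j$, breaking ties by index. By (Q2), estimate $|A|$ within a factor $1\pm0.1$, and assume that $A\ne\emptyset$. We find prefixes $A_k$ of $A$ for $k=1,2,4,\dots$ with $k\le|A_k|\le4k$. If the estimate of $|A|$ is at most $3k$, we put $A_k=A$ and stop. Otherwise we run a binary search for the element of rank $2k$. It picks random pivots by (Q1), estimates their ranks within a factor $1\pm0.1$, and accepts the first pivot whose estimate lies in $[1.5k,3k]$. That pivot is the last element of $A_k$. All this costs $\tilde O(\sqrt N)$ queries.

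For a threshold $\vartheta$ we use the first $A_k$ whose last element exceeds $\vartheta$, or the last $A_k$ if there is none. The required count equals the count inside $A_k$, and it is at least $k/2$ if $k>1$. If $k\le100/\tau^2$, we list $A_k$ completely with $\tilde O(\sqrt{Nk})=\tilde O(\sqrt N/\tau)$ queries. For larger $k$ it suffices to estimate all prefix counts of $A_k$ within $\tau\sqrt k/4$ and round them.

By (Q1), the uniform superposition over $A_k$ costs $\tilde O(\sqrt{N/k})$ queries. We sample $\tilde O(\sqrt k/\tau)$ elements. They reliably cut $A_k$ into consecutive pieces of at most $\tau\sqrt k/10$ elements. Arrange the pieces as the leaves of a balanced binary tree. Each of its $O(\log N)$ levels is a partition of $A_k$. By (Q3), we estimate the relative sizes of all parts of a level within $\tau/(c'\sqrt k\log N)$, for a large constant $c'$. By (Q2), we estimate $|A_k|$ within $\tau\sqrt k/20$. Up to one piece, each prefix is a union of $O(\log N)$ parts, so its count has the required accuracy. The cost is $\tilde O(\sqrt k/\tau\cdot\sqrt{N/k})=\tilde O(\sqrt N/\tau)$. For $x_j^i>\vartheta$ we reverse the order.
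\Endproof

\subsection{Comparing Two Tests}
We call $S$ \emph{stable} if it satisfies (\ref{eq:simple}) and $\Pr[F(S')\ne F(S)\mid S]\le0.01$ for a $\tau$-resampling $S'$. By Theorem \ref{th:stable} and Markov's inequality, $S$ is stable with probability $1-O(\delta)$. Fix a stable $S$ and a node $R$ of $F(S)$ of depth less than $h$. We view $R$ as a region of the attribute space. Let $\hat B$ be the test that $R$ chooses.

For different tests $B,C$, let $\varphi(B,C)$ be the probability, given $S$, that $B$ is preferred to $C$ on the rows of $S'$ in $R$. Then
\begin{equation}\label{eq:phi}
\varphi(B,C)+\varphi(C,B)=1,\qquad\varphi(C,\hat B)\le0.01\quad\text{for }C\ne\hat B.
\end{equation}
The \emph{profile} of $B,C$ consists of eight counts of rows in $R$, one for each combination of the class and the two outcomes. It determines which test is preferred.

\begin{lemma}\label{lm:compare}
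From fine estimates of the profile we can reliably compute $\varphi(B,C)$ within $0.1$ without further queries.
\end{lemma}
\Beginproof
Given $S$, the eight counts are resampled independently. A count $k=S(A)$ becomes $k-\mathrm{Bin}(k,\tau)+\Poi(\tau\mu(A))$. We simulate it by the positive part of $\tilde k-\Poi(\tau\tilde k)+\Poi(\tau\tilde k)$, with independent terms.

We compare the two laws in total variation. Replacing the binomial by $\Poi(\tau k)$ costs at most $\tau$. Replacing $\mu(A)$ by $k$ costs at most $\sqrt\tau\Lambda$, by (\ref{eq:simple}). Replacing the first term $k$ by $\tilde k$ costs at most $\tau\sqrt k/\sqrt{\tau k}=\sqrt\tau$, and nothing if $k=0$. Replacing $k$ by $\tilde k$ in the two means costs at most $2\tau^{3/2}$. Taking the positive part does not increase the distance. The total for the profile is $O(1/\Lambda)<0.05$. So the average outcome of $\tilde O(1)$ simulations is the required estimate.
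\Endproof

\medskip
We say that $B$ \emph{eliminates} $C$ if $B=C$ or the estimate of $\varphi(B,C)$ is at least $1/3$. This decision is random and need not be transitive. However, by (\ref{eq:phi}) the following hold reliably.
\begin{itemize}
\item[(E1)] No other test eliminates $\hat B$, and $\hat B$ eliminates every test.
\item[(E2)] If $\varphi(B,C)\ge1/2$, then $B$ eliminates $C$. For any two different tests, this condition holds in at least one of the two orders.
\end{itemize}
The procedure \textsc{Knockout} scans a list of tests. It starts with the trivial test as the champion and replaces the champion whenever the next test eliminates it. By (E1), it reliably returns $\hat B$ if $\hat B$ is trivial or belongs to the list.

\subsection{Choosing the Split}
The procedure $\textsc{ProcessAttribute}(R,j)$ keeps a set $V$ of rows. A row $i$ stands for the test $x_j\le x^i_j$. Initially $V$ contains all rows. The procedure performs $\tilde O(1)$ rounds of the following steps.
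\begin{enumerate}
\item Draw a uniformly random row from $V$ by (Q1), and stop the loop if none is found. Its test $B$ is the next \emph{pivot}.
\item Apply Lemma \ref{lm:sketch} eight times. This gives fine estimates of the profile of $B$ and $x_j\le\vartheta$ for all $\vartheta$.
\item The steps of these functions and the threshold of $B$ cut the line into $\tilde O(\sqrt N/\tau)$ intervals and points. For each of them, decide once whether $B$ eliminates its tests. Remove the corresponding rows from $V$.
\end{enumerate}
It returns the result of \textsc{Knockout} on the pivots. The set $V$ is stored as a union of intervals, so membership in it costs one query.

\begin{lemma}\label{lm:attr}
The procedure \textsc{ProcessAttribute} makes $\tilde O(\sqrt N/\tau)$ queries. If $\hat B$ is a test on attribute $j$, then it reliably returns $\hat B$.
\end{lemma}
\Beginproof
The cost follows from Lemma \ref{lm:sketch}. By (E2), a random pivot removes at least half of $V$ in expectation. So $V$ is reliably empty after $\tilde O(1)$ rounds. Some row stands for $\hat B$, and by (E1) it is removed only when $\hat B$ is a pivot.
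\Endproof

\medskip
The procedure $\textsc{QChooseSplit}(R)$ keeps its own list of pivots, which is initially empty. A \emph{trial} draws a uniformly random attribute $j$ and computes $C=\textsc{ProcessAttribute}(R,j)$. Then it compares every pivot with $C$, using fresh estimates. The trial succeeds if no pivot eliminates $C$. We cut all subroutines off at their time bounds and defer their measurements, so a trial is a quantum circuit.

In each of $\tilde O(1)$ rounds, the procedure applies (Q1) to the trial with $\lambda=1/(4d)$. If it obtains a successful trial, it adds that $C$ to the pivots. Finally, it returns the result of \textsc{Knockout} on the pivots.

\begin{lemma}\label{lm:split}
The procedure \textsc{QChooseSplit} makes $\tilde O(\sqrt{Nd}/\tau)$ queries and reliably returns $\hat B$.
\end{lemma}
\Beginproof
A trial costs $\tilde O(\sqrt N/\tau)$ queries, and there are $\tilde O(\sqrt d)$ calls to it. If $\hat B$ is trivial, \textsc{Knockout} finds it. Otherwise, let $W(C)$ be the probability that a trial produces $C$ and succeeds, and let $|W|=\sum_CW(C)$. While $\hat B$ is not a pivot, Lemma \ref{lm:attr} and (E1) give $|W|\ge W(\hat B)\ge1/(4d)$. So the round reliably produces a pivot, with distribution $W/|W|$.

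Let $e(B,C)$ be the probability that $B$ does not eliminate $C$. By (E2), $e(B,C)+e(C,B)\le1.2$. Hence the expected total weight after the round is
\[
\frac1{|W|}\sum_{B,C}W(B)\,W(C)\,e(B,C)\le0.6\,|W|.
\]
Up to the errors of (Q1), the probability that $\hat B$ is not a pivot after $k$ rounds is therefore at most $4d\cdot0.6^k$.
\Endproof

\begin{theorem}\label{th:main}
There are an absolute constant $c$ and a quantum algorithm with running time $\sqrt{nd}\cdot(\log(nd)/\delta)^{c^h}$ that has the following property. For every distribution on $\mathbb R^d\times\{0,1\}$, on a Poisson sample $S$ of mean size $n$, it returns exactly the tree $F(S)$ with probability at least $1-\delta$. The probability is over the sample and the run of the algorithm.
\end{theorem}
\Beginproof
We grow the tree from the root and call \textsc{QChooseSplit} at each node of depth less than $h$. We never list the rows of a node. Membership in a node is checked with at most $h$ queries along its path. At a leaf, we compute fine estimates of the two class counts, simulate their resampling $\tilde O(1)$ times as in Lemma \ref{lm:compare}, and return the most frequent majority label.

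The sample is stable with probability $1-O(\delta)$. In that case all tests are reliably correct, by Lemma \ref{lm:split} and induction on the depth. So are the labels, since resampling preserves each of them with probability at least $0.99$. There are fewer than $2^{h+1}$ nodes, and $2^h/\delta\le1/\tau$. So the total error is $O(\delta)$. The running time is $\tilde O(2^h\sqrt{Nd}/\tau)$, which has the stated form after enlarging $c$.
\Endproof

\begin{corollary}\label{cor:bag}
\begin{itemize}
\item[(i)] Take an arbitrary data set with $n$ rows and two classes. Repeat each row an independent $\Poi(1)$ number of times. With probability $1-\delta$, the exact tree of this bootstrap sample can be constructed with $\sqrt{nd}\cdot(\log(nd)/\delta)^{c^h}$ queries to the data set. This remains true if each node may use only its own random subset of the attributes, as in a random forest.
\item[(ii)] For every distribution, the failure probability of the algorithm on exactly $N$ independent rows is $O(\delta)$ on average over the integers $N\in[n,n+\sqrt n]$.
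\end{itemize}
\end{corollary}
\Beginproof
The bootstrap sample is a Poisson sample from the uniform distribution on the rows, and drawing its indices costs no queries. The attribute subsets can be drawn in advance. They only shorten the lists of candidates, so all proofs apply. For (ii), each of these values of $N$ has probability $\Omega(1/\sqrt n)$ under $\Poi(n)$.
\Endproof

\section{Lower Bounds}\label{sec:lower}
In this section $h=1$ and $n$ is large. We consider algorithms that return $F(S)$ with probability at least $0.9$ on a Poisson sample of mean size $n$ from every distribution. The results hold for each of the three criteria.

\begin{theorem}\label{th:lower}
For two classes, such an algorithm makes $\Omega(\sqrt{nd})$ queries if it is quantum and $\Omega(nd)$ queries if it is classical.
\end{theorem}
\Beginproof
Let the labels be fair coins. Let each attribute be $1$ with probability $1/(nd)$ and $0$ otherwise, all independently. By averaging, we can fix $N=(1+o(1))n$ and labels containing both classes so that the algorithm fails with probability at most $0.11$.

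With probability $1/e+o(1)$ all entries are zero, and the tree is a leaf. With probability $1/e+o(1)$ exactly one uniformly random entry is $1$. Then the root is split, because separating one row from a set with both classes has positive gain. The two conditional failure probabilities add up to less than $1/3$. So the algorithm solves unstructured search on $Nd$ bits. This takes $\Omega(Nd)$ classical and $\Omega(\sqrt{Nd})$ quantum queries \cite{bbbv97}.
\Endproof

\medskip
With three classes, $p,q,\bar p$ are vectors, $\kl$ is the relative entropy, and the Gini gain is $\|p-q\|^2\ell\ell'/z$ with the Euclidean norm. Now $p-q$ can rotate as the threshold moves. The best threshold can then reveal a count with a precision far below its standard deviation.

\begin{theorem}\label{th:three}
For three classes, such a quantum algorithm makes $\Omega(n^{2/3}/\log^3n)$ queries, even for $d=1$.
\end{theorem}
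\Beginproof
Here $\tilde O$ hides powers of $\log n$. Let $k=n^{1/3}$, $J=\lfloor n^{1/6}\rfloor$ and $\mathbf 1=(1,1,1)$. Let $\Pi$ be the orthogonal projection onto the plane $H=\mathbf 1^\perp$. Let $v_0,\dots,v_J=v_0$ be the consecutive vertices of a regular $J$-gon in $H$ with center $0$ and side $k/2$. Its radius is $\Theta(\sqrt n)$. Put $e_i=v_{i+1}-v_i$, so that $\|e_i-e_{i-1}\|=O(n^{1/6})$.

The attribute takes the values $0,\dots,J+1$. For $1\le i\le J$, the expected vector of class counts at the value $i$ is $k\mathbf 1+e_{i-1}$. At the values $0$ and $J+1$ it is $n_*\mathbf 1+v_0$ and $n_*\mathbf 1-v_0$, where $6n_*+3Jk=n$.

For $0\le i\le J$, let $\mathbf a_i,\mathbf a_i'$ be the count vectors of the two sides of the test $x\le i$. Put $D_i=\Pi(\mathbf a_i-\mathbf a'_i)/2$, so that $\E D_i=v_i$. By (\ref{eq:bern}), with probability $1-o(1)$ all entries of all $\mathbf a_i,\mathbf a_i'$ are $n/6+O(\sqrt n\log n)$, and $D_{i+1}-D_i=e_i+O(n^{1/6}\log n)$ for all $i<J$. We call such counts \emph{typical}. For typical counts, $p-q=4D_i/n+\tilde O(1/n)$, the vectors $p,q,\bar p$ equal $\mathbf 1/3+\tilde O(n^{-1/2})$, and $P=n\ln2+\tilde O(\sqrt n)$. By Taylor's formula, each criterion equals
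\[
\|D_i\|^2+\tilde O(\sqrt n)
\]
times a positive factor independent of $i$. Suppose that the best threshold $i$ satisfies $0<i<J$. We compare it with $i\pm1$, using $D_{i\pm1}-D_i=\pm e_i+O(n^{1/6}\log n)$ and $\|D_i\|=O(\sqrt n\log n)$. This gives
\begin{equation}\label{eq:tangent}
|\langle D_i,e_i\rangle|=O(n^{2/3}\log^2n).
\end{equation}

The best threshold satisfies $0<i<J$ with probability $1-o(1)$. Indeed, $D_i=Z+v_i+o(\sqrt n)$ for all $i$, where $Z=D_0-v_0$, and $Z/\sqrt n$ tends in law to a nondegenerate Gaussian in $H$. So the direction of the best $v_i$ approaches that of $Z$ in probability, and its limit law has no atoms.

Let $\Delta=\lceil n^{1/3}\log^3n\rceil$. Consider two \emph{shifts} of the counts, in which $\Delta$ rows with value $0$ move from the first class to the second class, or to the third class. Each shift adds one vector to all $D_i$ and keeps the counts typical, with slightly larger constants. These two vectors are $\Delta$ times a fixed basis of $H$. So one of the shifts changes $\langle D_i,e_i\rangle$ by $\Omega(\Delta k)=\Omega(n^{2/3}\log^3n)$. By (\ref{eq:tangent}), that shift changes the best threshold.

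Call the counts \emph{bad} if the algorithm fails on them, with the rows in random order, with probability more than $1/3$. The counts are bad with probability at most $0.3$. Each shift changes their law by $O(\Delta/\sqrt n)=o(1)$ in total variation. Since $3\cdot0.3+o(1)<1$, there are typical counts with $0<i<J$ such that neither they nor their two shifts are bad. One of the shifts has a different tree.

By permuting the rows at random, we obtain a bounded-error algorithm that distinguishes two Hamming weights of a string of length $\Theta(n)$. Both weights are about half of the length, and they differ by $\Delta$. This requires $\Omega(n/\Delta)$ quantum queries \cite{nw99}.
\Endproof

\section{Conclusion}
Firstly, we proved that a two-class greedy tree of fixed height is exactly stable under resampling, for every distribution. Secondly, we used this to construct the tree with $\sqrt{Nd}\cdot\mathrm{polylog}(Nd)$ quantum queries. This is an almost quadratic speed-up in the whole input size. It is optimal up to the polylogarithmic factor, and it does not extend to three classes.

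The result is asymptotic. The exponent of the logarithm is large and grows exponentially with $h$, so for constant $\delta$ the bound is $(Nd)^{1/2+o(1)}$ only while $h$ is at most a small multiple of $\log\log(Nd)$. We leave open the right dependence on $h$, the extension of Corollary \ref{cor:bag}(ii) to every sample size, and whether $2/3$ is the right exponent for three or more classes.

\end{document}
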